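# A Simpler Convergence Proof for the Communication Efficient Stochastic Multi-Block ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu (NeurIPS 2019) showed that a two-layer stochastic ADMM solves linearly constrained convex programs to accuracy $\epsilon$ with $O(1/\epsilon)$ communication rounds and $O(1/\epsilon^2)$ stochastic subgradient steps. In the proof for general convex objectives, the error of the inner solver and the size of the Lagrange multiplier are each bounded in terms of the other, and an induction closes the loop. This paper gives a proof with no such loop. We show that the multiplier affects $K$ inner steps only through the starting point, whose averaging weight is $O(1/K^2)$. The trivial bound that the multiplier grows at most linearly is then enough. The proof is self-contained and concerns the unchanged algorithm. It gives smaller constants and relaxes the parameter condition from $\nu\ge 8\rho\|A\|^2$ to $\nu\ge\rho\|A\|^2$. Yu's bounds for smooth and for strongly convex objectives follow from the same two recursions.

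## 1 Introduction

Suppose $N\ge2$ nodes cooperate to solve the stochastic convex program

$$\min_{x_i\in\mathcal X_i,\ \forall i}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b, \tag{1}$$

where each $\mathcal X_i$ is a closed convex subset of a Euclidean space and node $i$ can only sample subgradients of the convex function $f_i$. With $x=[x_1;\dots;x_N]$, $\mathcal X=\prod_i\mathcal X_i$ and $A=[A_1,\dots,A_N]$, the constraints read $x\in\mathcal X$ and $Ax=b$.

Stochastic ADMMs such as [8] exchange variables after every subgradient step. Work [6], which builds on gradient sliding [5], separates the two costs and needs $O(1/\epsilon)$ exchanges for $O(1/\epsilon^2)$ steps. Yu [9] obtains these complexities for (1) with an ADMM whose subproblems are solved by projected stochastic subgradient descent (SGD). Theorem 1 of [9] treats general convex objectives. Theorems 2 and 4 of [9] treat smooth objectives and non-smooth strongly convex objectives.

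The general convex case has the most delicate proof. Work [9] applies the SGD bound of [3] to each subproblem. That bound involves the second moment of the whole subgradient, which contains the multiplier $\lambda$, so $K$ inner steps leave an error of order $(1+\mathbb E\|\lambda\|^2)/K$. The bound on $\mathbb E\|\lambda\|^2$ depends in turn on all earlier inner errors. Lemma 12 of [9] resolves this by an induction around a fixed-point constant, which is finite only if $\nu>8\rho\|A\|^2$. We know of no other proof of this theorem. The analyses in [5, 6] do not cover it, since they average the points *produced by* the inner steps. The algorithm in this theorem averages the points *at which* the steps are taken.

**Our Contributions:** We remove the mutual dependence, and with it the induction. Lemma 1 shows that the inner error is

$$O(1/K)+O(\|\lambda\|/K^2).$$

In round $t\le K$ the multiplier is a sum of fewer than $t$ bounded terms. Hence the inner error is $O(1/K)$ before anything is known about convergence, and one telescoping sum over the rounds finishes the proof. The new step is to test the basic SGD inequality at two points: the usual comparison point, with weight $k$, and a minimizer of the linear part of the subproblem, with weight $1$.

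We also prove Theorems 2 and 4 of [9]. For these the gain is only consolidation: they share one inner lemma, and all three theorems share one outer lemma. Four short lemmas, all proved here, replace the ten that [9] uses for these theorems.

Several ingredients are borrowed.

- The weighted telescoping in Lemma 3 is from [3].
- Evaluating a simple term at the new iterate, and paying for its value at the starting point, is the device of [1] for uniform weights. Work [2] handles increasing weights differently, through a subgradient of the simple term that enters its moment assumption.
- Lemma 2 merges Lemmas 2 and 14 of [9] using the regularity condition of [4], and is close to Proposition 1 of [5].
- Lemma 4 condenses the outer recursion of [9]. A deterministic counterpart appears in [7].

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. Sums over $k$ run from $1$ to $K$, and sums over $t$ run from $1$ to $T$.

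## 2 Formulation and Algorithm

**Assumption 1.** *Program (1) has an optimal solution $x^*$ and a multiplier $\lambda^*$ such that $f(x^*)\le f(x)+\langle\lambda^*,Ax-b\rangle$ for all $x\in\mathcal X$.*

This is the saddle point assumption of [9]. Each query at $x\in\mathcal X$ uses a fresh independent sample $\xi$ and returns $G(x;\xi)$, whose mean $f'(x)$ is a subgradient of $f$ at $x$. Let $\mu\ge0$ be a convexity modulus of $f$, so that

$$f(u)\ge f(x)+\langle f'(x),u-x\rangle+\tfrac\mu2\|u-x\|^2\qquad\forall x,u\in\mathcal X.$$

The choice $\mu=0$ is always allowed. In every setting below $\mathbb E_\xi\|G(x;\xi)\|^2=O(1+\|x\|^2)$ on $\mathcal X$. The iterates are therefore square integrable, and all expectations that we write are finite.

We state the method of [9] in stacked form. The subproblems are separable, $\mathcal X$ is a product and all nodes use the same step sizes. Thus Algorithm 2 runs block by block without communication.

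---

**Algorithm 1** Two-layer ADMM of [9]

**Input:** $T\ge1$, positive $\rho_t,\nu_t$, positive integers $K_t$, and $y^0\in\mathcal X$. Set $\lambda^0=0$ and $r^0=Ay^0-b$.

For $t=1,\dots,T$:

1. Let $(x^t,y^t)$ be the output of $K_t$ steps of Algorithm 2, started at $y^{t-1}$, on
$$\phi_t(x)=f(x)+\langle\lambda^{t-1}+\rho_tr^{t-1},Ax-b\rangle+\tfrac{\nu_t}2\|x-y^{t-1}\|^2. \tag{2}$$
2. Communicate and set
$$\lambda^t=\lambda^{t-1}+\rho_t(Ax^t-b),\qquad r^t=Ay^t-b. \tag{3}$$

**Output:** $\bar x=\sum_t\rho_tx^t/\sum_t\rho_t$.

---

**Algorithm 2** Local SGD of [9]

**Input:** positive integers $K,k_0$, a point $z^0\in\mathcal X$, and a function

$$\phi(z)=f(z)+\langle p,z\rangle+\tfrac\nu2\|z-z^0\|^2+\text{const}, \tag{4}$$

whose convexity modulus is $\tau=\mu+\nu$.

For $k=1,\dots,K$, set

$$\zeta^k=G(z^{k-1};\xi^k)+p+\nu(z^{k-1}-z^0),\qquad z^k=\Pi_{\mathcal X}\Big[z^{k-1}-\frac{2\zeta^k}{\tau(k+k_0)}\Big]. \tag{5}$$

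**Output:** $(\hat z,z^K)$. With $w_k=k+k_0-1$ and $S=\sum_kw_k=K(K+2k_0-1)/2$, the point $\hat z$ is either

- the *pre-step average* $\frac1S\sum_kw_kz^{k-1}$, always used with $k_0=1$; or
- the *post-step average* $\frac1S\sum_kw_kz^k$.

---

These are the averages in Lemma 1 and Lemma 2 of [9], respectively. In round $t$, the function (2) has the form (4) with $z^0=y^{t-1}$, $\nu=\nu_t$ and

$$p=p^t:=A^{\mathsf T}(\lambda^{t-1}+\rho_tr^{t-1}).$$

### 2.1 Basic Facts of Algorithm 2

In this subsection $p$ and $z^0$ are deterministic. We put

$$a=\frac{\tau k_0(k_0-1)}{K(K+2k_0-1)},$$

which vanishes when $k_0=1$.

**Lemma 1.** *Suppose $\|x\|\le R$ and $\mathbb E_\xi\|G(x;\xi)\|^2\le D^2$ for all $x\in\mathcal X$. For every $u\in\mathcal X$, the pre-step average satisfies*

$$\mathbb E\phi(\hat z)\le\phi(u)-\frac\tau2\mathbb E\|z^K-u\|^2+\frac{6D^2+21\nu^2R^2}{\nu(K+1)}+\frac{4R\|p\|}{K(K+1)}. \tag{6}$$

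*Proof.* See Supplement 5.2. $\square$

**Remark 1.** The dependence on $p$ in (6) is sharp. Take $\mathcal X=[-R,R]$, $f=0$, $G=0$, $z^0=R$ and $p\ge2\nu R$. All later iterates equal $-R$, so the linear term contributes exactly $4Rp/(K(K+1))$ to $\phi(\hat z)-\phi(-R)$.

The second lemma covers smooth and non-smooth objectives together.

**Lemma 2.** *Suppose there are $L,M,\sigma\ge0$ such that, for all $x,z\in\mathcal X$, we have $\mathbb E_\xi\|G(x;\xi)-f'(x)\|^2\le\sigma^2$ and*

$$f(z)\le f(x)+\langle f'(x),z-x\rangle+M\|z-x\|+\tfrac L2\|z-x\|^2. \tag{7}$$

*If $\tau k_0\ge2(L+\nu)$, then for every $u\in\mathcal X$ the post-step average satisfies*

$$\mathbb E\phi(\hat z)\le\phi(u)+\frac a2\|z^0-u\|^2-\frac{a+\tau}2\mathbb E\|z^K-u\|^2+\frac{2k_0(M+\sigma)^2}{\tau(K+2k_0-1)}. \tag{8}$$

*Proof.* See Supplement 5.3. $\square$

## 3 Performance Analysis of Algorithm 1

Assumption 1 holds throughout this section, and $\delta=\|x^*-y^0\|$.

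### 3.1 General objective functions

**Theorem 1.** *Suppose $\|x\|\le R$ and $\mathbb E_\xi\|G(x;\xi)\|^2\le D^2$ for all $x\in\mathcal X$. Run Algorithm 1 with the pre-step average, $\rho_t=\rho$, $\nu_t=\nu\ge\rho\|A\|^2$ and $K_t=K\ge T$. Then*

$$\mathbb Ef(\bar x)\le f(x^*)+\frac{\nu\delta^2}{2T}+\frac{C_0}{2\nu T}, \tag{9}$$

$$\mathbb E\|A\bar x-b\|\le\frac1{\rho T}\Big(2\|\lambda^*\|+\sqrt{\rho\nu\delta^2+\rho C_0/\nu}\Big), \tag{10}$$

*where $C_0=12D^2+12H^2+48\nu^2R^2$ and $H=\rho\|A\|(\|A\|R+\|b\|)$.*

*Proof.* See Supplement 5.5. $\square$

Taking $K=T$ gives error $O(1/T)$ after $T$ communication rounds and $T^2$ SGD steps.

**Remark 2.** Theorem 1 of [9] assumes $\nu\ge8\rho\|A\|^2$. It asserts (9) with $C=C_0+4\|A\|^2Q$ in place of $C_0$, and (10) with right side $\sqrt Q/(\rho T)$, where

$$\sqrt Q=\frac{2\|\lambda^*\|+\sqrt{\rho\nu\delta^2+2\rho C_0/\nu}}{1-\sqrt{8\rho\|A\|^2/\nu}}.$$

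Both bounds follow from ours by inspection. This includes the stated term $C/(2\nu T)$, for which the proof in [9] reaches $C/(\nu T)$. Our bounds are also finite at $\nu=8\rho\|A\|^2$, and (9) does not involve $\lambda^*$.

**Remark 3.** With $K_t=t$, the same proof gives (9) and (10) with $C_0\log(T+1)$ in place of $C_0$. This schedule is used in the experiments of [9], where its rate is stated in a footnote without proof.

### 3.2 Smooth objective functions

**Theorem 2.** *Suppose $\nabla f$ is $L$-Lipschitz, $f'=\nabla f$, and $\mathbb E_\xi\|G(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ on $\mathcal X$. Run Algorithm 1 with the post-step average.*

- **General convex** ($\mu=0$). *If $\rho_t=\rho$, $\nu_t=\nu\ge\rho\|A\|^2$, $K_t=T$ and $k_0\ge2(L+\nu)/\nu$, then*

$$\mathbb Ef(\bar x)\le f(x^*)+\frac1T\Big(\frac{\nu(k_0+1)}4\delta^2+\frac{2k_0\sigma^2}\nu\Big), \tag{11}$$

$$\mathbb E\|A\bar x-b\|\le\frac1T\Big(\frac{2\|\lambda^*\|}\rho+\sqrt{\frac{\nu(k_0+1)}{2\rho}}\,\delta+2\sqrt{\frac{k_0\sigma^2}{\rho\nu}}\Big). \tag{12}$$

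- **Strongly convex** ($\mu>0$). *If $0<\rho\|A\|^2\le\mu/3$, $\rho_t=t\rho$, $\nu_t=t\rho\|A\|^2$, $k_0\ge2(1+L/\mu)$ and $K_t=(2k_0-1)t$, then*

$$\mathbb Ef(\bar x)\le f(x^*)+\frac1{T(T+1)}\Big(c_1\delta^2+\frac{c_2}\rho\log(T+1)\Big), \tag{13}$$

$$\mathbb E\|A\bar x-b\|\le\frac2{T(T+1)}\Big(\frac{2\|\lambda^*\|}\rho+\sqrt{\frac{c_1}\rho}\,\delta+\frac{\sqrt{c_2\log(T+1)}}\rho\Big), \tag{14}$$

*where $c_1=\rho\|A\|^2+\frac{(\rho\|A\|^2+\mu)k_0(k_0-1)}{2(2k_0-1)^2}$ and $c_2=\frac{4k_0\sigma^2}{(2k_0-1)\|A\|^2}$.*

*Proof.* See Supplement 5.6. $\square$

These are the bounds of Theorem 2 of [9], except that (14) has $2\|\lambda^*\|$ in place of $4\|\lambda^*\|$.

### 3.3 Non-smooth strongly convex objective functions

**Theorem 3.** *Suppose $\mu>0$, condition (7) holds with $L=0$, and $\mathbb E_\xi\|G(x;\xi)\|^2\le D^2$ on $\mathcal X$. Use the post-step average and the strongly convex parameters of Theorem 2, with $k_0=2$ and $K_t=3t$. Then (13) and (14) hold with*

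$$c_1=\rho\|A\|^2+\frac{\rho\|A\|^2+\mu}9,\qquad c_2=\frac{16(D^2+M^2)}{3\|A\|^2}.$$

*Proof.* See Supplement 5.6. $\square$

This implies Theorem 4 of [9], whose statement writes $B$ for the moment bound $D$.

## 4 Conclusions

The convergence of the two-layer ADMM of [9] can be proved without first showing that its multipliers stay bounded. Once the linear part of the subproblem is kept exact, the inner error is controlled independently of the outer analysis. This removes the induction from the original proof, together with the parameter restriction that the induction required.

## 5 Supplement

The proof of Theorem 1 consists of Sections 5.1, 5.2, 5.4 and 5.5.

### 5.1 Basic Facts from the Projection Step

In Algorithm 2, put $\Delta^k=z^k-z^{k-1}$. The expected value of the quadratic model minimized in step $k$ is

$$m_k=\mathbb E\Big[\phi(z^{k-1})+\langle\zeta^k,\Delta^k\rangle+\frac{\tau(k+k_0)}4\|\Delta^k\|^2\Big]. \tag{15}$$

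**Lemma 3.** *Fix $u\in\mathcal X$ and let $d_k=\mathbb E\|z^k-u\|^2$. Then*

$$\frac1S\sum_kw_km_k\le\phi(u)+\frac a2d_0-\frac{a+\tau}2d_K. \tag{16}$$

*If $k_0=1$, then also*

$$\sum_k\big(m_k-\phi(u)\big)\le0. \tag{17}$$

*Proof.* The optimality condition of the projection in (5) gives

$$\langle\zeta^k,z^k-u\rangle\le\frac{\tau(k+k_0)}4\big(\|z^{k-1}-u\|^2-\|z^k-u\|^2-\|\Delta^k\|^2\big).$$

Given the past, the mean of $\zeta^k$ is a subgradient of $\phi$ at $z^{k-1}$. Since $\phi$ has modulus $\tau$,

$$\mathbb E\phi(z^{k-1})-\phi(u)\le\mathbb E\langle\zeta^k,z^{k-1}-u\rangle-\frac\tau2d_{k-1}.$$

Take expectations in the first inequality and add the second:

$$m_k-\phi(u)\le\frac\tau4\big[(w_k-1)d_{k-1}-(w_k+1)d_k\big]. \tag{18}$$

After multiplication by $w_k$, the right sides telescope to $\frac\tau4[k_0(k_0-1)d_0-w_K(w_K+1)d_K]$. As $w_K(w_K+1)=k_0(k_0-1)+2S$, this proves (16). If $k_0=1$, the bracket in (18) is at most $(k-1)d_{k-1}-kd_k$, and summing without weights proves (17). $\square$

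### 5.2 Proof of Lemma 1

Here $k_0=1$, $w_k=k$ and $S=K(K+1)/2$. Let $v$ minimize $\langle p,\cdot\rangle$ over the compact set $\mathcal X$. The constant in (4) is irrelevant, so we may write $\phi=\psi+\ell$ with

$$\psi(z)=f(z)+\tfrac\nu2\|z-z^0\|^2,\qquad\ell(z)=\langle p,z-v\rangle.$$

On $\mathcal X$ we have $0\le\ell\le2R\|p\|$. Since $\ell(v)=0$ and $f(v)-f(z)\le\langle f'(v),v-z\rangle\le2RD$, we also have

$$\phi(v)-\psi(z)\le\omega:=2RD+2\nu R^2\qquad\forall z\in\mathcal X. \tag{19}$$

By (5), $\mathbb E\|\zeta^k-p\|^2\le B^2$ with $B=D+2\nu R$. In (15), use the identity $\ell(z^{k-1})+\langle p,\Delta^k\rangle=\ell(z^k)$, and apply Young's inequality only to $\langle\zeta^k-p,\Delta^k\rangle$. Since $\tau\ge\nu$, this gives

$$\mathbb E\big[\psi(z^{k-1})+\ell(z^k)\big]\le m_k+\frac{B^2}{\nu(k+1)}. \tag{20}$$

Next use convexity, and shift the index in the terms containing $\ell$. Because $\ell(z^K)\ge0$,

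$$\begin{aligned}
S\phi(\hat z)&\le\sum_kk\big[\psi(z^{k-1})+\ell(z^{k-1})\big]\\
&\le\ell(z^0)+\sum_k(k+1)\big[\psi(z^{k-1})+\ell(z^k)\big]-\sum_k\psi(z^{k-1}).
\end{aligned}$$

Taking expectations and inserting (19) and (20), we obtain

$$S\,\mathbb E\phi(\hat z)\le\sum_kk\,m_k+\sum_k\big(m_k-\phi(v)\big)+K\Big(\frac{B^2}\nu+\omega\Big)+2R\|p\|.$$

By (16) at the point $u$, the first sum is at most $S[\phi(u)-\frac\tau2\mathbb E\|z^K-u\|^2]$. By (17) at the point $v$, the second sum is at most $0$. Dividing by $S$ gives (6), because

$$2(B^2+\nu\omega)=2D^2+12D\nu R+12\nu^2R^2\le6D^2+21\nu^2R^2.\qquad\square$$

### 5.3 Proof of Lemma 2

Let $\eta^k=G(z^{k-1};\xi^k)-f'(z^{k-1})$. Condition (7) and $L+\nu\le\tau k_0/2$ give

$$\phi(z^k)\le\phi(z^{k-1})+\langle\zeta^k,\Delta^k\rangle+\frac{\tau k_0}4\|\Delta^k\|^2+(M+\|\eta^k\|)\|\Delta^k\|.$$

The last term is at most $\frac{\tau k}4\|\Delta^k\|^2+\frac{(M+\|\eta^k\|)^2}{\tau k}$. Hence $\mathbb E\phi(z^k)\le m_k+\frac{(M+\sigma)^2}{\tau k}$. By convexity and $w_k\le k_0k$,

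$$\mathbb E\phi(\hat z)\le\frac1S\sum_kw_km_k+\frac{Kk_0(M+\sigma)^2}{\tau S}.$$

Now (16) gives (8). $\square$

### 5.4 Basic Facts from the Multiplier Step

Apply Lemma 1 or Lemma 2 to round $t$, conditionally on the earlier rounds, with $u=x^*$. Since $\phi_t(x^*)=f(x^*)+\frac{\nu_t}2\|y^{t-1}-x^*\|^2$, the result has the form

$$\mathbb E\phi_t(x^t)\le f(x^*)+\frac{\alpha_t}2\mathbb E\|y^{t-1}-x^*\|^2-\frac{\alpha_t+\mu}2\mathbb E\|y^t-x^*\|^2+\epsilon_t. \tag{21}$$

Here $\alpha_t=\nu_t+a_t$, where $a_t$ is the value of $a$ in round $t$. The number $\epsilon_t$ is any deterministic upper bound on the last two terms of (6), or on the last term of (8).

**Lemma 4.** *Suppose Assumption 1 and (21) hold, $\nu_t\ge\rho_t\|A\|^2$ for $t\le T$, and $\rho_{t+1}\alpha_{t+1}\le\rho_t(\alpha_t+\mu)$ for $t<T$. Put $P=\sum_t\rho_t$ and $W=\rho_1\alpha_1\delta^2+2\sum_t\rho_t\epsilon_t$. Then*

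$$\mathbb Ef(\bar x)-f(x^*)\le\frac W{2P},\qquad\mathbb E\|A\bar x-b\|\le\frac{2\|\lambda^*\|+\sqrt W}P. \tag{22}$$

*Proof.* Let $e=Ax^t-b$. Since $\nu_t\|x^t-y^{t-1}\|^2\ge\rho_t\|e-r^{t-1}\|^2$, equations (2) and (3) give

$$\phi_t(x^t)-f(x^t)\ge\langle\lambda^{t-1},e\rangle+\frac{\rho_t}2\|e\|^2=\frac{\|\lambda^t\|^2-\|\lambda^{t-1}\|^2}{2\rho_t}.$$

Insert this into (21), multiply by $2\rho_t$ and sum over $t$. The distance terms add up to at most $\rho_1\alpha_1\delta^2$. By convexity of $f$,

$$2P\,\mathbb E[f(\bar x)-f(x^*)]+\mathbb E\|\lambda^T\|^2\le W. \tag{23}$$

This proves the first bound. By (3), $\lambda^T=P(A\bar x-b)$, so Assumption 1 gives $P[f(\bar x)-f(x^*)]\ge-\langle\lambda^*,\lambda^T\rangle$. Then (23) yields $\mathbb E\|\lambda^T-\lambda^*\|^2\le\|\lambda^*\|^2+W$. Hence $\mathbb E\|\lambda^T\|\le2\|\lambda^*\|+\sqrt W$, which is the second bound. $\square$

### 5.5 Proof of Theorem 1

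The vector $\lambda^{t-1}+\rho r^{t-1}$ is a sum of $t$ terms of the form $\rho(Az-b)$ with $z\in\mathcal X$. Thus $\|p^t\|\le tH\le K_tH$ on every sample path. The last two terms of (6) therefore total at most

$$\frac{6D^2+21\nu^2R^2+4\nu RH}{\nu(K_t+1)}\le\frac{C_0}{2\nu(K_t+1)}=:\epsilon_t,$$

where we used $4\nu RH\le2\nu^2R^2+2H^2$. Lemma 4 applies with $\alpha_t=\nu$ and $P=\rho T$. Since $K_t\ge T$, we have $W\le\rho\nu\delta^2+\rho C_0/\nu$, and (22) gives (9) and (10). $\square$

For Remark 3, take $K_t=t$ and use $\sum_t1/(t+1)\le\log(T+1)$ when bounding $W$.

### 5.6 Proof of Theorems 2 and 3

Lemma 2 applies with $M=0$ in Theorem 2, and with $L=0$ and $\sigma=D$ in Theorem 3. In each case the choice of $k_0$ ensures $(\mu+\nu_t)k_0\ge2(L+\nu_t)$. It remains to evaluate the quantities in Lemma 4.

**Case $\mu=0$.** The sequence $\alpha_t$ is constant. Since $T(T+2k_0-1)\ge2k_0$, we have $\alpha_t\le\nu(k_0+1)/2$. We may take $\epsilon_t=2k_0\sigma^2/(\nu T)$. Hence

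$$P=\rho T,\qquad W\le\frac{\rho\nu(k_0+1)}2\delta^2+\frac{4\rho k_0\sigma^2}\nu,$$

and (22) gives (11) and (12).

**Case $\mu>0$.** Put $\nu=\rho\|A\|^2\le\mu/3$, so that $\nu_t=t\nu$. Then

$$t\alpha_t=t^2\nu+\frac{k_0(k_0-1)}{(2k_0-1)^2}\Big(\nu+\frac{\mu-\nu}{t+1}\Big).$$

The second term decreases in $t$. Hence $(t+1)\alpha_{t+1}-t\alpha_t\le(2t+1)\nu\le t\mu$, as Lemma 4 requires. Also $\alpha_1=c_1$, and taking $\epsilon_t$ equal to the last term of (8) gives

$$2\rho_t\epsilon_t=\frac{4t\rho k_0(M+\sigma)^2}{(t\nu+\mu)(2k_0-1)(t+1)}\le\frac{c_2}{t+1}.$$

For Theorem 3 the last step uses $(M+D)^2\le2(M^2+D^2)$. Therefore

$$P=\frac{\rho T(T+1)}2,\qquad W\le\rho c_1\delta^2+c_2\log(T+1),$$

and (22) gives (13) and (14). $\square$
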